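# Price Probabilities: the belief sets on which a market beats Bayes' rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2021) shows that, with finitely many traders and relative risk aversion $\gamma>1$, normalized equilibrium prices are never worse and sometimes infinitely better than Bayes' rule. For $\gamma<1$ the opposite holds. This paper asks which sets of beliefs support this ranking. With finitely many states and a compact set of strictly positive i.i.d. beliefs, I prove that a market with $\gamma>1$ is never worse than Bayes' rule with the same prior if and only if the set is finite. If the set is convex in log-odds, the ranking is reversed. For Gaussian beliefs whose means fill a smooth manifold, I give a complete classification: a market with $\gamma>1$ is never worse than Bayes' rule if and only if the manifold is minimal, and a market with $\gamma<1$ if and only if it is convex. I also compute the polynomial rate of the market's advantage from the curvature of the belief set.

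Keywords: Price Probabilities, Non-Bayesian Learning, Misspecification, Minimal Surfaces.

JEL Classification: C11, C53, D53, D83

## 1 Introduction

Equilibrium prices are often read as forecasts, so it is natural to compare them with the forecasts of a statistician who entertains the same models as the traders. Under logarithmic utility the two coincide (Blume and Easley, 1993). Massari (2021) discovered that under other preferences they can be ranked. If finitely many traders have constant relative risk aversion (CRRA) $\gamma>1$, normalized next-period prices are *super-efficient*: their likelihood never falls below a constant multiple of the Bayesian one, and sometimes exceeds it by a diverging factor. If $\gamma<1$, they are *sub-efficient*. He traces the gain to slow reaction on a non-convex set of beliefs. He treats finiteness mainly as a convenience, although a footnote cautions about large economies.

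In this paper, I ask what a set of beliefs must look like for this ranking to hold. There are three answers.

- With finitely many states, finiteness is necessary. On every infinite compact belief set, whatever the common prior, a market with $\gamma>1$ falls unboundedly far behind Bayes on some sequence (Theorem 1).
- On convex belief sets the ranking is reversed. Markets with $\gamma<1$, which overreact to data, are the super-efficient ones (Theorems 2 and 3).
- With Gaussian beliefs on a smooth set, the original ranking holds exactly on the non-affine *minimal* submanifolds, those without boundary and with zero mean curvature (Theorem 3). Finite sets are a zero-dimensional case. The positive result also covers singular minimal sets, such as low-rank matrices.

The last case changes the nature of the advantage. With finitely many beliefs, the market gains only when the data keep two beliefs tied. On a connected, curved minimal set it gains for almost every value of the true mean.

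The closest work with a continuum of traders is Massari (2019), who approximates equilibrium prices in order to study survival. Massari (2026) and Bervoets et al. (2025) show that other under-reacting rules can outperform Bayes. For $\gamma<1$, the rule studied here is the sequential form of the $\alpha$-NML predictor of Bondaschi and Gastpar (2022). Its limit as $\gamma\to0$ matches the leading term of the Bayesian regret in regular exponential families (Kotłowski and Grünwald, 2011), and it is Bayesian in the full Gaussian location family (Bartlett et al., 2013). Curvature is known to affect second-order predictive risk (Komaki, 1996; Corcuera and Giummolè, 1999) and the constant term of Bayesian regret (Takeuchi and Barron, 2024). Misspecification is known to change the logarithmic term for plug-in rules (Grünwald and de Rooij, 2005). I know of no earlier characterization of the models on which price probabilities dominate Bayes on every sequence.

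Sections 2 and 3 describe beliefs and prices. Section 4 contains the results. Proofs are in the Appendix.

## 2 Environment

Time is discrete. A path is $\sigma=(\sigma_1,\sigma_2,\dots)$, with $\sigma_t\in\mathbb R^n$, and $\sigma^t$ is its history up to date $t$. A belief $p^\theta$, $\theta\in\mathbb R^n$, treats outcomes as i.i.d. with density
$$p^\theta(y)=\exp(\theta\cdot y-\psi(\theta))$$
with respect to a measure $\rho$. I consider two environments.

- **Finite.** The states are $0,e_1,\dots,e_n$, the measure $\rho$ is counting measure, and $\psi(\theta)=\ln(1+\sum_je^{\theta_j})$. Every strictly positive belief on $n+1$ states has this form, with $\theta$ its vector of log-odds.
- **Gaussian.** Here $\rho$ is the standard normal law and $\psi(\theta)=|\theta|^2/2$. Thus $p^\theta$ is normal with mean $\theta$ and identity covariance.

The *belief set* is a nonempty closed set $K\subset\mathbb R^n$. I write
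$$\ell_x(\theta)=x\cdot\theta-\psi(\theta),\qquad \phi(x)=\max_{\theta\in K}\ell_x(\theta).$$
The symbol $\asymp$ means that a ratio stays between two positive constants.

## 3 Price probabilities

Traders are distributed according to a locally finite measure $\mu$ with support $K$. They share a discount factor $\beta$ and a CRRA coefficient $\gamma>0$, $\gamma\ne1$. Markets are complete and there is no aggregate risk. Trader $\theta$ has Pareto weight $\pi(\theta)$, so the initial consumption shares form the probability $C_0\propto\pi^{1/\gamma}\mu$. The first-order conditions give the prices
$$q(\sigma^t)=\beta^t\Big(\int p^\theta(\sigma^t)^{1/\gamma}\,dC_0\Big)^{\gamma}.$$
Consumption shares at date $t$ have $\mu$-density $w_t\propto(\pi(\theta)p^\theta(\sigma^t))^{1/\gamma}$.

**Definition 1** (Massari, 2021). *The price probability $p_\gamma$, his $p_\gamma^{SNNL}$, has the conditional densities*
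$$p_\gamma(y|\sigma^t)=\frac1{Z_t}\Big(\int p^\theta(y)^{1/\gamma}w_t\,d\mu\Big)^\gamma,\qquad Z_t=\int\Big(\int p^\theta(y)^{1/\gamma}w_t\,d\mu\Big)^\gamma d\rho(y).\tag{1}$$

Only this formula is used below. The benchmark $p^{BMA}$ is the Bayesian model average with prior proportional to $\pi\mu$. Its posterior has $\mu$-density $f_t\propto\pi(\theta)p^\theta(\sigma^t)$.

### 3.1 Assumptions

- **A1:** $\pi=e^{g-s\psi}$, where $g$ is $C^1$ and $|\nabla g|\le L$. In the finite environment, $K$ is compact and $s=0$. In the Gaussian environment, $s>0$ and $\mu\{|\theta|\le\varrho\}$ grows at most polynomially in $\varrho$.
- **A2:** For an integer $d\ge0$, $\mu$ is $d$-dimensional Hausdorff measure on $K$, and $K$ is a smooth $d$-manifold near $\mu$-almost every point. On each bounded part of $K$, $\mu(B(\theta,\epsilon))\ge c\epsilon^d$ for some $c>0$ and all $\epsilon\le1$.

A1 is maintained throughout. In the finite environment it makes $\pi$ bounded above and away from zero, so the benchmark is within a constant factor of Bayes' rule with prior $C_0$.

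I call $K$ *smooth* if it is an embedded smooth $d$-manifold, possibly disconnected or with boundary. Smooth sets and closed convex sets, with their volume measures, satisfy A2.

### 3.2 An accounting identity

A riskless one-period bond costs $\beta Z_t$. Define
$$D_t=\frac1{\gamma-1}\ln\frac{p_\gamma(\sigma^t)}{p^{BMA}(\sigma^t)},\qquad r_t=-\frac{\ln Z_t}{\gamma-1},\qquad H_t=\frac\gamma{\gamma-1}\ln\int f_t^{1/\gamma}d\mu .$$
Thus $r_t$ is a rescaled interest premium, nonnegative by Jensen's inequality, and $H_t$ is the Rényi entropy of order $1/\gamma$ of the posterior. A positive $D_t$ favors the market when $\gamma>1$ and favors Bayes when $\gamma<1$.

**Lemma 1.** *On every path,* $D_t=H_t-H_0+\sum_{j<t}r_j$.

This is the identity in the proof of Massari's Theorem 1, with its remainder made explicit. For finite $K$ the entropy is bounded and only interest matters. For infinite $K$ the two terms compete.

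## 4 Asymptotic performance of price probabilities

### 4.1 The criterion

**Definition 2.** *The rule $p_\gamma$ is **never worse** than Bayes if $\ln(p_\gamma/p^{BMA})$ is bounded below on each path, and **never better** if it is bounded above on each path. It is*

- ***universal-efficient*** *if both hold;*
- ***super-efficient*** *if it is never worse and the log-ratio tends to $+\infty$ on some path;*
- ***sub-efficient*** *if it is never better and the log-ratio tends to $-\infty$ on some path;*
- ***incomparable*** *if the log-ratio tends to $+\infty$ on one path and to $-\infty$ on another.*

The first three terms are Massari's. He also requires the log-ratio to be almost surely bounded under each belief in $K$. Proposition 1 gives this at every smooth interior point, hence everywhere on a smooth minimal set. I do not require or claim it at boundary or singular points.

### 4.2 Finitely many states

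**Theorem 1.** *In the finite environment, let $\gamma>1$ and let $C_0$ be any probability with support $K$. Then $p_\gamma$ is never worse than Bayes if and only if $K$ is finite.*

No regularity is assumed. The set may be countable, fractal, or a union of models of different dimensions.

**Theorem 2.** *In the finite environment, let $K$ be convex and satisfy A2 with $d\ge1$. Then $p_\gamma$ is super-efficient for $\gamma<1$ and sub-efficient for $\gamma>1$. One constant bounds $D_t$ from above on all paths.*

Intuition: interest is earned on disagreement. Data that lie just beyond an extreme belief press the consumption shares against the edge of $K$, where there is little disagreement. Entropy then falls faster than interest accumulates, unless the extreme belief is an atom. If it is an atom, the data can wait there while almost no interest accrues, and then move quickly to a belief of very small mass.

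**Example 1.** In Massari's Example 1, two traders give probabilities $1/3$ and $2/3$ to the first of two states, and $\gamma>1$ is super-efficient. Spread the traders uniformly over $[1/3,2/3]$ instead. Now $\gamma>1$ is sub-efficient and $\gamma<1$ is super-efficient. For i.i.d. data whose true probability is outside the interval, Proposition 1 below gives $p_\gamma/p^{BMA}\asymp t^{1-\gamma}$ almost surely.

### 4.3 Gaussian beliefs

**Definition 3.** *A set satisfying A2 is **minimal** if $\int\operatorname{div}_KX\,d\mu=0$ for every compactly supported $C^1$ vector field $X$, where $\operatorname{div}_K$ is the trace of the derivative over the tangent space.*

This says that volume is stationary under deformations. By the first variation formula, a smooth set is minimal exactly when it has no boundary and zero mean curvature (Simon, 1983). Examples are discrete sets, finite unions of $d$-planes, and the catenoid.

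**Theorem 3.** *In the Gaussian environment, assume A2.*

*i) If $K$ is minimal, one constant bounds $D_t$ from below on all paths. If $K$ is smooth and not minimal, $D_t\to-\infty$ almost surely under some i.i.d. law.*

*ii) If $K$ is convex, one constant bounds $D_t$ from above on all paths. If $K$ is not convex, $D_t\to+\infty$ on some path.*

*For smooth $K$, the classification is therefore as follows.*

| Belief set | $\gamma>1$ | $\gamma<1$ |
|---|---|---|
| affine subspace | universal-efficient | universal-efficient |
| minimal, not affine | super-efficient | sub-efficient |
| convex, not affine | sub-efficient | super-efficient |
| neither minimal nor convex | incomparable | incomparable |

The uniform bounds allow arbitrary, even unbounded, data. For constant $g$, the bound in *i)* is $D_t\ge\frac d2\ln(2\pi/s)-H_0$.

Intuition: on an affine subspace, entropy falls like $\frac d2\ln t$ and interest accumulates like $\frac d2\ln t$, so the two cancel. On a minimal set, beliefs are at least as dispersed as in the affine case after every history, up to a summable correction. Both terms of Lemma 1 are then larger. On a convex set, both are smaller.

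### 4.4 The size of the advantage

Suppose that $\ell_x$ has a unique maximizer $\theta^*$ on $K$ and that $K$ is smooth near it. Put $\nu=x-\nabla\psi(\theta^*)$. If $\theta^*$ is an interior point, let $b=0$ and $N=K$. If it is a boundary point, let $b=1$ and $N=\partial K$. For a chart $\Phi$ of $N$, define at $\theta^*$ the matrices
$$I_{ij}=\partial_i\Phi^\top\,\nabla^2\psi\,\partial_j\Phi,\qquad A_{ij}=\nu\cdot\partial_i\partial_j\Phi .$$
The eigenvalues $\kappa_1,\dots,\kappa_{d-b}$ of $I^{-1}A$ measure how $N$ bends toward the data. Call $x$ *regular* if all $\kappa_j<1$ and, when $b=1$, $\nu$ has a positive component along the outward conormal.

Write $x_t=(\sigma_1+\dots+\sigma_t)/(s+t)$.

**Proposition 1.** *In either environment, assume A2 and let $x$ be regular. On every path with $x_t\to x$,*
$$D_t=R(x)\ln t+O\Big(1+\sum_{j=1}^t\frac{|x_j-x|}j\Big),\qquad R(x)=\frac12\sum_j\frac{\kappa_j}{1-\kappa_j}-b .$$
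*For i.i.d. data with mean $x$ and finite variance, $p_\gamma/p^{BMA}\asymp t^{(\gamma-1)R(x)}$ almost surely.*

**Corollary 1.** *In the Gaussian environment, let $K$ be smooth, connected, minimal and not affine. Then Lebesgue-almost every $x$ is regular with $R(x)>0$.*

At a regular interior point, Bayes trails the best belief in hindsight by a factor $t^{-d/2}$. Hence the market outperforms all of its traders once $(\gamma-1)R(x)>d/2$.

**Example 2.** Let $K$ be the set of $n_1\times n_2$ matrices of rank at most $k$, where $1\le k<\min(n_1,n_2)$. Its smooth part has zero mean curvature (Kozhasov, 2020), and the Appendix checks Definition 3. So $p_\gamma$ is super-efficient for $\gamma>1$. If the true mean has singular values $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_k>\lambda_{k+1}$, then
$$R=\sum_{i\le k<j}\frac{\lambda_j^2}{\lambda_i^2-\lambda_j^2}.$$
This is positive whenever the rank restriction is false. The same sum occurs in the degrees of freedom of reduced-rank regression (Mukherjee et al., 2015).

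### 4.5 Discussion

- *Does the choice of the Bayesian prior matter?* Yes. On an infinite set, full-support priors need not be within constant factors of one another, which is why I tie the benchmark to the economy. For countable $K$ and $\gamma>1$, Lemma 1 with counting measure shows that the market is never worse than the prior proportional to $C_0(\{\theta\})^\gamma$. That Bayesian, however, starts with far less weight on rare beliefs than the market does.

- *Is non-convexity the source of super-efficiency?* It supplies paths on which $\gamma>1$ gains, but it does not prevent losses. Gaussian beliefs on the unit circle have $R(x)=\frac12(1/|x|-1)$ for $x\neq0$. A market with $\gamma>1$ wins inside the circle and loses outside it.

## 5 Conclusion

Whether risk aversion improves a market's forecasts depends on the shape of the set of beliefs. In the smooth Gaussian case, under-reaction is never worse than Bayes' rule exactly on minimal sets, and overreaction exactly on convex ones. With finitely many states and compact belief sets, under-reaction has this property only on finite sets.

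### 5.1 Applications and future developments

A forecaster using (1) can choose the sign of $\gamma-1$ from the model alone. Low-rank Gaussian models call for $\gamma>1$, and convex constraints call for $\gamma<1$.

All the results assume i.i.d. beliefs and a common $\gamma$. I prove that minimality is necessary only among smooth sets, and that convexity is necessary only in the Gaussian environment. Finite-state belief sets that reach the boundary of the simplex are not covered.

## A Appendix

The positive constants $c,C$ may change from line to line. For $u>0$, put
$$M_\gamma(u,x)=\int e^{(u\ell_x+g)/\gamma}d\mu,\qquad w_{u,x}=\frac{e^{(u\ell_x+g)/\gamma}}{M_\gamma(u,x)}.$$
At $u=s+t$ and $x=x_t$, this density is $w_t$, its version with $\gamma=1$ is $f_t$, and $(\gamma-1)H_t=\ln(M_\gamma^\gamma/M_1)$.

For a distribution $w$ on $K$, I write $E$ for expectation, $m$ for the mean, $\Sigma$ for the covariance and $V=\operatorname{tr}\Sigma$. The premium $r(w)$ is computed from (1) with $w$ in place of $w_t$.

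**Proof of Lemma 1.** The numerator in (1) is the ratio of successive values of $M_\gamma^\gamma$. The Bayesian prediction is the ratio of successive values of $M_1$. Multiply over dates and take logarithms. □

**Lemma 2.** *i) In the finite environment, uniformly in $w$,*
$$r(w)=\tfrac1{2\gamma}\operatorname{tr}(\nabla^2\psi(m)\Sigma)+O(E|\theta-m|^3).$$
*In particular, $r(w)\le CV$.*

*ii) In the Gaussian environment, if $Ee^{|\theta-m|^2/\epsilon^2}\le C$, then $r(w)=V/(2\gamma)+O(\epsilon^3)$ as $\epsilon\to0$.*

*iii) In the Gaussian environment, $r(w)\ge c\,E[1-e^{-|\theta-\theta'|^2/8}]$, where $\theta,\theta'$ are independent draws from $w$.*

*Proof.* *i)* Put $\bar y=y-\nabla\psi(m)$. All variables are bounded, so $V^2\le CE|\theta-m|^3$. Taylor's formula gives
$$\frac{(E\,p^\theta(y)^{1/\gamma})^\gamma}{p^m(y)}=1-\tfrac12\operatorname{tr}(\nabla^2\psi(m)\Sigma)+\tfrac1{2\gamma}\bar y^\top\Sigma\bar y+O(E|\theta-m|^3).$$
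Average over $y\sim p^m$, whose covariance is $\nabla^2\psi(m)$, and take logarithms.

*ii)* By translation assume $m=0$, and put $\xi=\theta/\epsilon$. Then $Z=F(\epsilon)$, where
$$F(h)=\int G(h,y)^\gamma d\rho(y),\qquad G(h,y)=E\,e^{(h\xi\cdot y-h^2|\xi|^2/2)/\gamma}.$$
For $|h|\le1$, Jensen's inequality gives $G\ge c$. Since $|h\xi\cdot y|/\gamma\le|\xi|^2/2+h^2|y|^2/(2\gamma^2)$, the function $G$ and its first three $h$-derivatives are bounded by $C(1+|y|)^3e^{h^2|y|^2/(2\gamma^2)}$. Hence $F'''$ is uniformly bounded near $0$. Finally, $F(0)=1$, $F'(0)=0$ and $F''(0)=(1/\gamma-1)E|\xi|^2$.

*iii)* Fix $w$ and let $\zeta(\alpha)=\ln\int(E\,p^\theta(y)^{1/\alpha})^\alpha d\rho$. By Hölder's inequality $\zeta$ is convex and nonincreasing, and $\zeta(1)=0$. Therefore
$$r(w)=-\frac{\zeta(\gamma)}{\gamma-1}\ge\frac{-\zeta(2)}{\max(1,\gamma-1)}.$$
A Gaussian integral gives $\zeta(2)=\ln Ee^{-|\theta-\theta'|^2/8}$. Now use $-\ln a\ge1-a$. □

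**Proof of Proposition 1.** Extend the chart of $N$ to a chart $\Phi(\xi,\eta)$ of $K$, with $\xi\in\mathbb R^{d-b}$ and $\eta\ge0$. The variable $\eta$ is absent if $b=0$. The Hessian of $-\ell_x$ in $\xi$ at $\theta^*$ is $I-A$, which is positive definite.

By uniqueness and the implicit function theorem, for $x'$ near $x$ the maximizer of $\ell_{x'}$ is a point $\theta'=\Phi(\xi',0)$ that depends smoothly on $x'$. The gap $\Gamma=\phi(x')-\ell_{x'}$ is at least $c(|\xi-\xi'|^2+\eta)$ in a small chart, and at least $c|\theta-\theta'|^2$ on all of $K$.

At $(\xi',0)$, let $T=\partial_\xi\Phi$, $J=\partial_\xi^2\Gamma$ and $\lambda=\partial_\eta\Gamma>0$. Substituting $\xi=\xi'+a/\sqrt u$ and $\eta=y/u$ gives
$$u\Gamma=\tfrac12a^\top Ja+\lambda y,\qquad \sqrt u\,(\theta-\theta')=Ta,$$
up to errors $O(u^{-1/2}(1+|a|+y)^3)$. The product of the Jacobian and $e^{g/\gamma}$ is positive and Lipschitz. All errors are integrable against $e^{-c(|a|^2+y)}$, and by A1 the region outside the chart contributes an exponentially small amount. So, uniformly in $x'$ as $u\to\infty$,
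$$M_\gamma(u,x')\asymp e^{u\phi(x')/\gamma}u^{-(d+b)/2},\qquad \Sigma=\frac\gamma uTJ^{-1}T^\top+O(u^{-3/2}),$$
together with $m-\theta'=O(u^{-1/2})$ and $Ee^{cu|\theta-m|^2}\le C$.

The first estimate also holds for $\gamma=1$, so $H_t=-\frac{d+b}2\ln t+O(1)$. By Lemma 2 and smoothness in $x'$,
$$r_t=\frac1{2t}\sum_j\frac1{1-\kappa_j}+O\Big(\frac{|x_t-x|}t+t^{-3/2}\Big).$$
Lemma 1 gives the formula. For i.i.d. data, $|x_j-x|$ has expectation $O(j^{-1/2})$, so the error series converges almost surely. □

### A.1 Finitely many states

Replacing $(\pi,\mu)$ by $(1,C_0)$ leaves $p_\gamma$ unchanged and changes $D_t$ by a bounded amount. In this subsection I make that replacement. Let $\mathcal X$ be the convex hull of the states. Let $\mu_{v,x}$ be the probability proportional to $e^{v\ell_x}\mu$, and put
$$\phi_v(x)=\frac1v\ln\int e^{v\ell_x}d\mu,\qquad \Lambda_x(v)=v(\phi(x)-\phi_v(x)),\qquad k_x(v)=\Lambda_x(v)-v\Lambda_x'(v).$$
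Differentiation shows the following.

- The $\phi_v$ are convex and uniformly Lipschitz, and the Laplacian $\Delta\phi_v(x)$ is $v$ times the total variance of $\mu_{v,x}$.
- $\Lambda_x$ is concave and nondecreasing, with $\Lambda_x(0)=0$ and $\Lambda_x'(v)=\int(\phi(x)-\ell_x)\,d\mu_{v,x}$.
- $k_x$ is nondecreasing and equals the Kullback–Leibler divergence of $\mu_{v,x}$ from $\mu$.

Since $\mu$ has support $K$, we also have $\phi_v\to\phi$ locally uniformly as $v\to\infty$.

Call a curve $x(u)$ *feasible* if $z(u)=ux(u)$ is Lipschitz, $z(0)=0$ and $z'\in\mathcal X$. It prescribes nondecreasing target counts for the $n+1$ states. The path that *follows* it chooses, at each date, the state furthest behind its target. The deficits then exceed $-1$ and sum to zero, so $|tx_t-z(t)|\le C$.

Thus the consumption shares have a density between $c$ and $C$ with respect to $\mu_{t/\gamma,x(t)}$, and
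$$r_t\le\frac Ct\,\Delta\phi_{t/\gamma}(x(t)),\qquad H_t=\frac{\Lambda_{x(t)}(t)-\gamma\Lambda_{x(t)}(t/\gamma)}{\gamma-1}+O(1).\tag{2}$$
For $\gamma>1$, concavity of $\Lambda$ turns the second formula into
$$H_t\le-k_{x(t)}(t/\gamma)+C.\tag{3}$$

Finally, let $B$ be a ball of radius $h$, let $2B$ be its double, and let $\mathcal A$ be an affine function. Integrating $\Delta\phi_v\ge0$ by parts against a bump function gives
$$\frac1{|B|}\int_B\Delta\phi_v\le\frac C{h^2}\sup_{2B}|\phi_v-\mathcal A|.\tag{4}$$
With a suitable constant $\mathcal A$, the right side is at most $C/h$.

**Lemma 3.** *Let $\theta^*$ be a point of $K$ farthest from $a\in\mathbb R^n$. Choose $\epsilon>0$ so that $x=\nabla\psi(\theta^*)+\epsilon(\theta^*-a)$ is interior to $\mathcal X$. Then $\theta^*$ is the only maximizer of $\ell_x$, and on the path that follows the constant curve $x$,*
$$\sum_{j<t}r_j\le(1-c)\Lambda_x(t/\gamma)+C,\qquad 0<c<1.$$
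*For given $\theta^*$ and $\epsilon$, the constants do not depend on $a$.*

*Proof.* The inequality $|\theta-a|\le|\theta^*-a|$ gives $(\theta^*-a)\cdot(\theta-\theta^*)\le-|\theta-\theta^*|^2/2$. Hence
$$\ell_x(\theta^*)-\ell_x(\theta)\ge\Psi(\theta)+\tfrac\epsilon2|\theta-\theta^*|^2\ge(1+c)\Psi(\theta),\tag{5}$$
where $\Psi(\theta)=\psi(\theta)-\psi(\theta^*)-\nabla\psi(\theta^*)\cdot(\theta-\theta^*)\asymp|\theta-\theta^*|^2$.

Fix $\delta>0$. Both $w_j$ and $\mu_{j/\gamma,x}$ give exponentially small mass to the complement of $B(\theta^*,\delta)$. The density of the first with respect to the second is proportional to $e^{\zeta_j\cdot(\theta-\theta^*)}$, with $\zeta_j$ bounded. For large $j$ it is therefore at most $1+C\delta$ on that ball.

Second moments about the mean are at most those about $\theta^*$, and $E|\theta-m|^3\le8E|\theta-\theta^*|^3$. So Lemma 2 gives
$$r_j\le\frac{1+C\delta}\gamma\int\Psi\,d\mu_{j/\gamma,x}+C_\delta e^{-c_\delta j}.$$
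For small $\delta$, (5) bounds the first term by $\frac{1-c}\gamma\Lambda_x'(j/\gamma)$. Sum over $j\ge1$, using that $\Lambda_x'$ is nonincreasing. □

**Proof of Theorem 1.** If $K$ is finite, $H_t$ is bounded and $r_t\ge0$, so $D_t$ is bounded below. This direction is Massari's.

For the converse, suppose first that one constant bounds $D_t$ from below on all paths. Steps 1–3 show that $K$ is then finite.

*Step 1: $\Lambda_x(v)=O(\ln v)$ for every interior $x$.* Fix a horizon $t\ge2$, and let $Y$ be uniform on a small ball about $0$. The curve $x(u)=x+(1-u/t)Y$ is feasible on $[0,t]$ and ends at $x$. By (2) and (4), the average over $Y$ of $\sum_{j<t}r_j$ is at most
$$C+\sum_{j=1}^{t-1}\frac C{j(1-j/t)}\le C\ln t .$$
By (3), some path has $D_t\le-k_x(t/\gamma)+C\ln t$. Hence $k_x(v)=O(\ln v)$. Since $(\Lambda_x/v)'=-k_x/v^2$ and $\Lambda_x(v)/v\to0$,
$$\Lambda_x(v)=v\int_v^\infty k_x(y)y^{-2}dy=O(\ln v).$$

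*Step 2: every farthest point is an atom of $\mu$.* Take $\theta^*$ and $x$ as in Lemma 3. By Step 1, $v\Lambda_x'(v)$ is bounded along some sequence $v=t/\gamma\to\infty$. Along it, (3) and Lemma 3 give $D_t\le C-c\Lambda_x(v)$. So $\Lambda_x$ is bounded. Its limit is $-\ln\mu(\{\theta^*\})$, so $\theta^*$ is an atom.

*Step 3: every point of $K$ has mass at least $c$.* Every $a\in\mathbb R^n$ has a farthest point, and there are countably many atoms. By Baire's theorem, one atom $\theta^*$ is farthest from all $a$ in some ball. For small $\epsilon$, the corresponding points $x$ of Lemma 3 fill a closed ball $B$ interior to $\mathcal X$. They all satisfy $\Lambda_x\le-\ln\mu(\{\theta^*\})$. Following any of them forever thus yields total interest at most $C$.

Fix $\theta'\in K$, a small $\delta>0$ and a large integer $T$. Put $x'=\nabla\psi(\theta')$ and let $X$ be uniform on $B$. Set $x(u)=X$ for $u\le T$, and afterwards
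$$x(u)=x'+h(u)(X-x'),\qquad h(u)=1-\eta\ln(u/T).$$
Stop at the first integer $t$ with $h(t)\le\delta$. For large $T$, we have $h(t)>0$ and $t\le e^{1/\eta}T$. After date $T$, $z'=x(u)-\eta(X-x')$. The convex hull of $B\cup\nabla\psi(K)$ is compact and interior to $\mathcal X$, so the curve is feasible for a small $\eta$ independent of $\theta'$.

Strong convexity of $\psi$ on compact sets gives, for all $\theta\in K$ and all $x$,
$$\ell_x(\theta)-\ell_x(\theta')\le|x-x'||\theta-\theta'|-c|\theta-\theta'|^2.\tag{6}$$
Hence $0\le\phi(x)-\ell_x(\theta')\le C|x-x'|^2$.

For $T\le j<t$, the point $x(j)$ is uniform on a ball of radius $\asymp h(j)$ that lies within $Ch(j)$ of $x'$. If $T$ is large, $|\phi_{j/\gamma}-\phi|\le\delta^2\le h(j)^2$ on its double. Apply (4) with $\mathcal A(x)=\ell_x(\theta')$, and then (2). The average of $r_j$ over $X$ is at most $C/j$. So some value of $X$ has $\sum_{j<t}r_j\le C$, with $C$ independent of $\theta'$, $\delta$ and $T$.

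At the final date, $|x(t)-x'|\le C\delta$. By (6), for large $T$ the measure $\mu_{t/\gamma,x(t)}$ gives mass at least $1/2$ to a ball $U=B(\theta',C\delta)$. Therefore
$$k_{x(t)}(t/\gamma)\ge\tfrac12\ln\frac1{\mu(U)}-\ln2 .$$
By (3) and the lower bound on $D_t$, $\mu(U)\ge c$. Letting $\delta\to0$ gives $\mu(\{\theta'\})\ge c$, so $K$ is finite.

*Step 4: a single path.* Let $K$ be infinite. After any history, the market continues as a price probability whose initial shares have support $K$. The posterior has a density with respect to those shares that is bounded above and away from zero. Steps 1–3 thus show that every history has extensions with arbitrarily negative $D_t$. Concatenating such extensions gives a path with $\liminf D_t=-\infty$. □

### A.2 Convex and minimal sets

From now on A2 holds. Let $h\ge0$ be $C^1$, with $h$ and $\nabla h$ of Gaussian decay on $K$, and let $\nabla^K$ denote the tangential gradient. Then
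$$\int\big(d\cdot h+(\theta-a)\cdot\nabla^Kh\big)\,d\mu\ \begin{cases}=0&\text{if $K$ is minimal and }a\in\mathbb R^n,\\ \ge0&\text{if $K$ is convex and }a\in K.\end{cases}\tag{7}$$
The first case is Definition 3 for $X=(\theta-a)h$, after a cutoff. The second is the divergence theorem in the affine hull of $K$, because $\theta-a$ points outward on the boundary.

I also use an entropy bound for convex sets with $d\ge1$. Since $f_t\propto w_t^\gamma$, the number $H_t$ is both the Rényi entropy of order $1/\gamma$ of $f_t$ and that of order $\gamma$ of $w_t$. One of these orders exceeds one, so $H_t$ is at most the Shannon entropy of the corresponding density. The normal law maximizes Shannon entropy for a given variance. Hence
$$H_t\le\tfrac d2\ln\max\{V(f_t),V(w_t)\}+C.\tag{8}$$

**Proof of Theorem 2.** Apply (7) to $h=|\theta-a|^jw_t$, with $j\in\{0,2\}$:
$$E\Big[|\theta-a|^j\,(\theta-a)\cdot\big(t(\nabla\psi(\theta)-x_t)-\nabla g\big)\Big]\le\gamma(d+j)\,E|\theta-a|^j.\tag{9}$$
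First let $a$ maximize $\ell_{x_t}$ on $K$. Then $(\theta-a)\cdot(\nabla\psi(\theta)-x_t)\ge c|\theta-a|^2$, so (9) yields $E|\theta-a|^2\le C/t$ and $E|\theta-a|^4\le C/t^2$. The same holds for $f_t$, so (8) gives $H_t\le-\frac d2\ln t+C$. Also $E|\theta-m|^3\le Ct^{-3/2}$.

Next take $a=m$ and $j=0$ in (9), and expand $\nabla\psi$ about $m$. This gives
$$\operatorname{tr}(\nabla^2\psi(m)\Sigma)\le\gamma d/t+Ct^{-3/2}.$$
By Lemma 2, $r_t\le d/(2t)+Ct^{-3/2}$. Lemma 1 now gives $D_t\le C$ on all paths.

It remains to find a path with $D_t\to-\infty$. Use the normalization and the path of Lemma 3. The measure $C_0$ is comparable to volume, and $\phi(x)-\ell_x$ is convex and vanishes at $\theta^*$. Contracting $K$ toward $\theta^*$ by a factor $\lambda\ge1$ therefore gives
$$\Lambda_x(\lambda v)\le\Lambda_x(v)+d\ln\lambda+C.$$
By (2), $H_t=-\Lambda_x(t/\gamma)+O(1)$. By Lemma 3, $D_t\le C-c\Lambda_x(t/\gamma)$. This tends to $-\infty$ because $C_0$ has no atoms. □

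The remaining proofs concern the Gaussian environment. In the next lemma, the minimal case adapts the usual proof of the uncertainty principle. For $L=0$, the convex case is a special case of the variance inequality of Brascamp and Lieb (1976).

**Lemma 4.** *Let $\gamma>0$, possibly $\gamma=1$, and put $\chi_\pm(u)=\frac d{2u}\pm C_Lu^{-3/2}$ for a suitable constant $C_L$, which is zero if $L=0$. For all $u\ge s$ and all $x$, the variance of $w_{u,x}$ satisfies $V/(2\gamma)\ge\chi_-(u)$ if $K$ is minimal, and $V/(2\gamma)\le\chi_+(u)$ if $K$ is convex.*

*Proof.* The case $d=0$ is trivial. Otherwise put $\delta=\sqrt{d\gamma/u}$, and let $W(\theta)$ be the tangential part of $\theta-x-\nabla g/u$. Then $\nabla^Kw_{u,x}=-(u/\gamma)Ww_{u,x}$. Write $\|W\|^2=E|W|^2$.

If $K$ is minimal, (7) gives $E[(\theta-a)\cdot W]=\delta^2$ for every $a$. Taking $a=x$ yields $\|W\|^2\le\delta^2+(L/u)\|W\|$, so $\|W\|\le\delta+L/u$. Taking $a=m$ yields $\delta^2\le\sqrt V\,\|W\|$. Together these give $\sqrt V\ge\delta-L/u$.

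If $K$ is convex, then $m\in K$ and $\theta-m$ is tangent to $K$. So (7) with $a=m$ gives $V\le\delta^2+(L/u)\sqrt V$, and $\sqrt V\le\delta+L/u$.

Thus $V\ge\delta^2-2\delta L/u$ in the first case, and $V\le(\delta+L/u)^2$ in the second. □

To pass from variance to interest without an approximation error, I reveal each observation gradually along a Brownian motion, as in stochastic localization (Eldan, 2013).

**Lemma 5.** *$Z_t$ is finite. With $u=s+t$, we have $r_t\ge\int_u^{u+1}\chi_-$ if $K$ is minimal, and $r_t\le\int_u^{u+1}\chi_+$ if $K$ is convex.*

*Proof.* Let $Q(v,z)=M_\gamma(v,z/v)^\gamma$. Differentiation gives $\partial_v\ln Q=-\frac12E|\theta|^2$, $\nabla_z\ln Q=m$ and $\Delta_z\ln Q=V/\gamma$. Hence
$$\big(\partial_v+\tfrac12\Delta_z\big)Q=-(\gamma-1)\frac V{2\gamma}\,Q.$$
Let $z=ux_t$ and let $B_\tau$ be a standard Brownian motion. By (1), $Z_t$ is the expectation of $Q(u+1,z+B_1)/Q(u,z)$.

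The inequality $y\cdot\theta\le|y|^2/(u+2\tau)+(u+2\tau)|\theta|^2/4$ and A1 give, for $0\le\tau\le1$,
$$Q(u+\tau,z+B_\tau)\le C_{u,z}\,(u+2\tau)^{-n/2}\exp\frac{|B_\tau|^2}{u+2\tau}.$$
The right side is a martingale, being a Gaussian mixture of exponential martingales. So $Z_t<\infty$, and the stopped values of the left side are uniformly integrable.

Let $\chi$ be $\chi_-$ or $\chi_+$, as appropriate, and put
$$U_\tau=Q(u+\tau,z+B_\tau)\exp\Big((\gamma-1)\int_u^{u+\tau}\chi\Big).$$
By Itô's formula, $U$ has drift $-(\gamma-1)\big(V/(2\gamma)-\chi\big)U$, which has constant sign by Lemma 4. By uniform integrability, $U$ is accordingly a true supermartingale or submartingale. The expectation of $U_1/U_0$ is $\exp\big(-(\gamma-1)(r_t-\int_u^{u+1}\chi)\big)$. So $r_t-\int_u^{u+1}\chi$ has the same weak sign as $V/(2\gamma)-\chi$. □

For $L=0$, the density bound in the next proof is a case of the moving-centre monotonicity of Zhu (2017, Corollary 2.3), which builds on Brendle and Hung (2017).

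**Lemma 6.** *If $K$ is minimal and $u=s+t$, then $H_t\ge\frac d2\ln(2\pi/u)-2C_Lu^{-1/2}$.*

*Proof.* Let $\theta_0$ be a smooth interior point of $K$. For $v\ge u$, let $F_v$ be the density proportional to $f_t(\theta)e^{-(v-u)|\theta-\theta_0|^2/2}$. It has the form $w_{v,x}$ with $\gamma=1$, so Lemma 4 gives
$$\frac{\partial}{\partial v}\ln F_v(\theta_0)=\frac12\int|\theta-\theta_0|^2F_v\,d\mu\ge\frac d{2v}-C_Lv^{-3/2}.$$
Since $K$ is smooth near $\theta_0$, we have $F_v(\theta_0)(2\pi/v)^{d/2}\to1$ as $v\to\infty$. Integrating from $u$ gives
$$\ln f_t(\theta_0)\le\tfrac d2\ln\frac u{2\pi}+2C_Lu^{-1/2}.$$
This holds $\mu$-almost everywhere, and every Rényi entropy of $f_t$ is at least $-\ln\operatorname{ess\,sup}f_t$. □

**Proof of Theorem 3.**

*Minimal sets.* Lemmas 1, 5 and 6 give
$$D_t\ge\frac d2\ln\frac{2\pi}{s+t}-H_0+\frac d2\ln\frac{s+t}s-C=\frac d2\ln\frac{2\pi}s-H_0-C,$$
with $C=0$ when $L=0$.

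*Convex sets.* If $d=0$, then $K$ is a point and $D_t=0$. Otherwise, (8) and Lemma 4 give $H_t\le-\frac d2\ln(s+t)+C$, and Lemma 5 gives $\sum_{j<t}r_j\le\frac d2\ln(s+t)+C$. So $D_t\le C$.

*Smooth sets that are not minimal.* There is a point $\theta^*$ that either lies on the boundary or is interior with mean curvature vector $\mathbf h\ne0$. Let $\nu_0$ be the outward conormal in the first case, and $-\mathbf h$ in the second. By smoothness, $\nu_0\cdot(\theta-\theta^*)\le C|\theta-\theta^*|^2$ on $K$. So for small $\epsilon>0$, the point $x=\theta^*+\epsilon\nu_0$ is regular, with maximizer $\theta^*$ and $\kappa_j=O(\epsilon)$.

In the first case, $R(x)=-1+O(\epsilon)$. In the second, $\sum_j\kappa_j=-\epsilon|\mathbf h|^2$, so $R(x)=-\epsilon|\mathbf h|^2/2+O(\epsilon^2)$. In both cases $R(x)<0$, and Proposition 1 applies to i.i.d. normal data with mean $x$.

*Sets that are not convex.* The Bunt–Motzkin theorem states that a nonempty closed subset of $\mathbb R^n$ is convex if every point has a unique nearest point in it. (Janson et al., 2015, use it similarly for degrees of freedom.) So some $\ell_x$ has two maximizers $\theta_1\ne\theta_2$. Let $B$ be the closed unit ball about $x$.

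For $x'\in B$ and $u\ge1$, apply A2 to the ball of radius $1/u$ about a maximizer of $\ell_{x'}$. Together with A1, this gives
$$cu^{-d}\le M_\gamma(u,x')\,e^{-u\phi(x')/\gamma}\le C,\tag{10}$$
and the same for $\gamma=1$. Moreover, $\phi(x')-\ell_{x'}(\theta)\ge|\theta|^2/4$ outside a fixed ball. Hence, whenever $x_t\in B$, we have $f_t\le Ct^d$, and the integral of $(1+|\theta|^2)w_t$ outside that fixed ball is at most $Ce^{-ct}$. Inside it, $1-e^{-|\theta-\theta'|^2/8}\ge c|\theta-\theta'|^2$. With Lemma 2 *iii)*, we obtain
$$H_t\ge-d\ln t-C,\qquad r_t\ge cV(w_t)-Ce^{-ct}.\tag{11}$$

By (10), the convex functions $(\gamma/u)\ln M_\gamma(u,\cdot)$ converge to $\phi$ on $B$. Their Laplacians are $uV/\gamma$. If $\max_{x'\in B}uV(w_{u,x'})$ stayed bounded along a sequence $u\to\infty$, then for $|h|\le1$,
$$h\cdot(\theta_1-\theta_2)\le\phi(x+h)+\phi(x-h)-2\phi(x)\le C|h|^2.$$
This is false for small positive multiples $h$ of $\theta_1-\theta_2$. So the maximum tends to infinity.

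Every sequence $(x_t)_{t\ge1}$ is generated by some path. Choose $x_t\in B$ to attain the maximum at $u=s+t$. Then $tr_t\to\infty$ by (11), and Lemma 1 gives $D_t/\ln t\to\infty$.

The table follows, because a closed convex set without relative boundary is an affine subspace. □

**Proof of Corollary 1.** The convex function $\phi$ is differentiable almost everywhere, so almost every $x$ has a unique maximizer. At a maximizer, all $\kappa_j\le1$. Points with some $\kappa_j=1$ are critical values of the map $(\theta,\nu)\mapsto\theta+\nu$ on the normal bundle, and form a null set by Sard's theorem.

Minimality gives $\sum_j\kappa_j=0$, so $R=\frac12\sum_j\kappa_j^2/(1-\kappa_j)$. Smooth minimal submanifolds are real-analytic. Thus $\sum_j\kappa_j^2$ is analytic on the connected normal bundle, and it is not identically zero because $K$ is not affine. Its zero set is null, and so is the image of that set. □

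**Details of Example 2.** Here $d=k(n_1+n_2-k)$. Up to rotations, a matrix of rank $k$ has upper-left block $S=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and zeros elsewhere. Near it, $K$ has the chart
$$(X,Y,Y')\mapsto\begin{pmatrix}S+X&Y\\Y'&Y'(S+X)^{-1}Y\end{pmatrix}.$$
The quadratic term $Y'S^{-1}Y$ is harmonic, so the mean curvature vanishes. Its inner product with the residual $\operatorname{diag}(\lambda_{k+1},\dots)$ is $\sum_{i\le k<j}(\lambda_j/\lambda_i)Y'_{ji}Y_{ij}$. The nonzero $\kappa$'s are therefore among the pairs $\pm\lambda_j/\lambda_i$, which gives the stated $R$.

The matrices of lower rank form a set of dimension at most $d-3$. Since $K$ is algebraic, Crofton's formula gives $\mu(B(\theta,\epsilon))\le C\epsilon^d$ for all $\epsilon$. Any compact set of lower-rank matrices can be covered by balls with $\sum_i\epsilon_i^{d-1}$ arbitrarily small. Cutting off a vector field on these balls changes the integral in Definition 3 by $O(\sum_i\epsilon_i^{d-1})$, so that integral vanishes. The monotonicity formula (Simon, 1983, §17) then makes $\mu(B(\theta,\epsilon))$ at least the volume of a flat $d$-ball of radius $\epsilon$, as A2 requires. □

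## References

Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F., and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. In *Conference on Learning Theory*.

Bervoets, S., Faure, M., and Renou, L. (2025). Non-Bayesian learning in misspecified models. *arXiv:2503.18024*.

Blume, L. and Easley, D. (1993). Economic natural selection. *Economics Letters*, 42:281–289.

Bondaschi, M. and Gastpar, M. (2022). Alpha-NML universal predictors. *arXiv:2202.12737*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389.

Brendle, S. and Hung, P.-K. (2017). Area bounds for minimal surfaces that pass through a prescribed point in a ball. *Geometric and Functional Analysis*, 27:235–239.

Corcuera, J. M. and Giummolè, F. (1999). On the relationship between α connections and the asymptotic properties of predictive distributions. *Bernoulli*, 5:163–176.

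Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569.

Grünwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. *arXiv:cs/0502004*.

Janson, L., Fithian, W., and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika*, 102:479–485.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika*, 83:299–313.

Kotłowski, W. and Grünwald, P. (2011). Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *Conference on Learning Theory*.

Kozhasov, K. (2020). On minimality of determinantal varieties. *arXiv:2003.01049*.

Massari, F. (2019). Market selection in large economies: A matter of luck. *Theoretical Economics*, 14:437–473.

Massari, F. (2021). Price probabilities: A class of Bayesian and non-Bayesian prediction rules. *Economic Theory*, 72:133–166. Cited from the version of November 7, 2019.

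Massari, F. (2026). Under-reaction: Irrational behavior or robust response to model misspecification? *Economic Theory*, 81:1229–1253.

Mukherjee, A., Chen, K., Wang, N., and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. *Biometrika*, 102:457–477.

Simon, L. (1983). *Lectures on Geometric Measure Theory*. Australian National University.

Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. *arXiv:2406.17929*.

Zhu, J. J. (2017). Moving-centre monotonicity formulae for minimal submanifolds and related equations. *arXiv:1704.08195*.
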